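# The Effective Number of Parameters of an Exercise Rule in Monte Carlo Pricing of American Options

Claude

*Autonomous unpublished manuscript*

**Abstract**

When an exercise rule is optimized on $B$ simulated paths, the high and low Monte Carlo biases add up to at most the uniform error of the simulated values. This paper studies that error for rules that exercise at the first of several triggers, any of which may be deleted. For any payoff with a square-integrable supremum, the error is determined by the largest total effect of deleting the triggers one at a time, up to ordinary Monte Carlo noise and factors logarithmic in the number of distinguishable triggers. It can be far smaller than a count of parameters suggests. For Lipschitz payoffs on $n\ge2$ continuously monitored log-normal assets, consider rules that use an arbitrary union of $\varepsilon$-cubes in each of $k$ equal periods of length at least $\varepsilon^2$. Up to logarithms, they behave as if they had at most $k\varepsilon^{2-n}$ parameters rather than $k\varepsilon^{-n}$, and this count is sharp for nonconstant payoffs and finite maturity. With two assets a whole region thus counts as one parameter. For perpetual two-asset options with a positive interest rate and sufficiently large dividend yields, the method attains an error of order $B^{-1/2}\log^4B$ with no parametric form for the exercise boundary.

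JEL classification: C15, C63, G13.

Keywords: American options, Monte Carlo simulation, foresight bias, hitting times.

## 1 Introduction

One of the oldest ways to price an American option by simulation is to pick a family of exercise rules and maximize the average payoff over a fixed set of paths (Bossaerts (1989), Andersen (2000)). García (2003) showed that this maximum is biased high, that the value of the fitted rule on new paths is biased low, and that both estimates converge. His results require a finite-dimensional family containing the optimal rule. Such a family is seldom available when there is more than one state variable.

The obvious remedy is to enlarge the family, but a rich family can learn the future of the simulated paths (Reppen and Soner (2023)). Existing theory controls this effect through the size of the family. Belomestny (2011) obtains rates for the low bias with a fixed number of dates, under an entropy condition on the exercise regions. Guan and Mišić (2022) bound the Rademacher complexity of randomized linear rules. General results on aggregates of several functions charge the square root of their number, which cannot be improved in the worst case (Foster and Rakhlin (2019)). Dual methods (Rogers (2002), Haugh and Kogan (2004)) obtain upper bounds on the price by another route. These results leave open how much foresight a given family has in a given model.

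This paper answers that question for rules that exercise at the first of several *triggers*, any of which may be deleted. Delete one trigger, record the root mean square change in the payoff, and add over the triggers. Theorem 1 shows that the largest value of this sum bounds the uniform Monte Carlo error from above and from below. The two bounds differ by ordinary Monte Carlo noise and by factors logarithmic in the number of distinguishable triggers. Only a second moment is needed, and neither the dimension nor the Markov property plays a role. The closest precedent I know is the combinatorial fact that minimal spanning sets of an intersection-closed class are shattered (Helmbold, Sloan, and Warmuth (1990)).

A trigger has little effect when another one would fire soon after it. For this reason the parametric restriction can sometimes be dropped altogether. For a finite absorbing Markov chain, the high bias from optimizing over all sets of states is controlled by the smallest probability of visiting a state, and the number of states enters otherwise only through a logarithm (Theorem 3). For Lipschitz payoffs on $n\ge2$ continuously monitored log-normal assets, an arbitrary union of $\varepsilon$-cubes, kept in force for a time of at least $\varepsilon^2$, counts as $\varepsilon^{2-n}$ parameters up to logarithms (Theorem 4).

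With two such assets one may even search over all closed regions whose connected components have diameter at least $1/B$. The error is then $B^{-1/2}$ up to logarithms (Theorem 5). This family is not totally bounded for the measure of the symmetric difference, so entropy conditions on the regions do not apply to it. Under a condition on dividend yields, it contains an optimal rule for perpetual maximum, minimum, spread and basket options.

The results are statistical, and I do not address the cost of finding the sample maximum. The lower bounds concern the uniform error. The bias for a particular payoff can be smaller, as Belomestny's rates show.

Section 2 gives the general bounds, and Section 3 applies them to exercise regions with no parametric form. The proofs are in the Appendix.

## 2 A sensitivity formula for the Monte Carlo error

### 2.1 An illustrative example

An option pays 1 if it is exercised at one of the dates $1,\dots,N$. If it is held to maturity it pays 0 or 2 with equal probability. At each early date the holder sees a signal, which is on or off and is independent of the final payoff. A rule is a set of dates, and it exercises at the first of them at which the signal is on. There are $N$ binary parameters, and every rule is worth 1.

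Suppose first that the signal is on at exactly one date, chosen uniformly. The optimization treats each date separately, and the high bias is of order $\min\{1,\sqrt{N/B}\}$. Suppose next that the signals are independent fair coins. By Theorem 3 the bias is now at most of order $\sqrt{\log(N+1)/B}\,\log B$.

Deleting dates reveals the difference. In the first model, deleting one date changes the payoff by $\pm1$ with probability $1/N$. For a rule with $j$ dates the root mean square changes add up to $j/\sqrt N$, which can reach $\sqrt N$. In the second model the payoff changes only if the deleted signal is on and the other $j-1$ are off. The sum is $j2^{-j/2}$, which is always less than 2.

### 2.2 Exercise rules and estimators

Time is discrete or continuous, with maturity $T\le\infty$. The discounted payoff $Z_t$ is adapted and right-continuous, and is also defined at $t=T$. Expectations are risk-neutral, and $\|\cdot\|$ is the $L^2$ norm.

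**Assumption 1** *The variable $Y=\sup_t|Z_t|$ satisfies $\|Y\|<\infty$.*

A *trigger* is an element $a$ of a countable set $\mathcal D$, together with a stopping time $\tau_a\le T$ at which it fires. A *rule* is a finite set $A\subset\mathcal D$. It exercises at $\tau_A=\min_{a\in A}\tau_a$, with $\tau_\emptyset=T$. A family $\mathcal A$ of rules is *hereditary* if it contains all subsets of its members.

**Example 1 (Date-by-date rules)** *At each of the dates $0,\dots,T$, choose an exercise region from a countable class of Vapnik–Chervonenkis dimension $d$, or skip the date. A trigger is a date together with a region, and the family is hereditary. Thresholds, half-spaces and García's rules for maximum options, with rational parameters, are of this type.* □

Given $B\ge2$ independent paths, let
$$V(A)=\mathbb E[Z_{\tau_A}],\qquad V_B(A)=\frac1B\sum_{i=1}^BZ^i_{\tau_A},\qquad e_B=\mathbb E\sup_{A\in\mathcal A}|V_B(A)-V(A)|.$$
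The same definitions apply to any family of stopping times, with outer expectations where needed.

The high estimator is $\hat V_B=\sup_AV_B(A)$. The low estimator $\hat v_B$ evaluates a maximizer on new paths. With $V^*=\sup_AV(A)$,
$$\mathbb E\hat v_B\le V^*\le\mathbb E\hat V_B,\qquad \mathbb E\hat V_B-\mathbb E\hat v_B\le e_B.\tag{1}$$
If the supremum is not attained, use a rule within $1/B$ of it and add $1/B$ to the last bound. The true price is denoted $V_0$. It equals $V^*$ when the family contains an optimal rule.

When all rules have the same value, there is a converse to (1). The high biases for $Z$ and $-Z$ add up to the expected range of $V_B$, which is at least $e_B-\|Y\|/\sqrt B$.

### 2.3 The size of the error

Define the *sensitivity* of a rule, and its expected maximum, by
$$s_B(A)=\sum_{a\in A}\Big(\frac1B\sum_{i=1}^B\big(Z^i_{\tau_A}-Z^i_{\tau_{A\setminus a}}\big)^2\Big)^{1/2},\qquad \Lambda_B=\mathbb E\sup_{A\in\mathcal A}s_B(A).$$

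**Theorem 1** *Let Assumption 1 hold, and let $\mathcal A$ be hereditary and contain a nonempty rule. Suppose that on any $B$ paths there are at most $M$ distinct vectors $(\tau_a^1,\dots,\tau_a^B)$. Put $J=\min\{B,\sup_{A\in\mathcal A}|A|,M\}$. Then*
$$\frac{\Lambda_B}{24}-\|Y\|\ \le\ \sqrt B\,e_B\ \le\ 104\,(1+\log_2J)\sqrt{\log(M+1)}\;\Lambda_B+\|Y\|.$$

Thus $\Lambda_B^2/\|Y\|^2$ acts as the number of parameters. In Example 1, Sauer's lemma gives $M\le(T+1)(B+1)^d$. For fixed $d$, the theorem therefore determines the dependence of the error on the model and on the number of dates, up to logarithms.

On each path at most one deletion changes the payoff, so $\Lambda_B\le2\|Y\|\sqrt J$. This recovers the usual bound from counting parameters. To do better it helps to have a version of $\Lambda_B$ that does not involve the sample.

Call a nondecreasing process $H$ with $H_0=0$ and $\mathbb EH_T<\infty$ a *clock* for $Z$ if
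$$\mathbb E\sup_{\sigma\le t\le\sigma'}|Z_t-Z_\sigma|^2\le\mathbb E[H_{\sigma'}-H_\sigma]$$
for all stopping times $\sigma\le\sigma'\le T$. For a martingale, four times the predictable quadratic variation is a clock. Put
$$\Phi(A)=\mathbb EH_{\tau_A},\qquad \Lambda=\max_{A\subset\mathcal D}\sum_{a\in A}\big(\Phi(A\setminus a)-\Phi(A)\big)^{1/2}.\tag{2}$$

**Theorem 2** *Let Assumption 1 hold, let $H$ be a clock, and let $\mathcal A$ consist of all subsets of a set of $M$ triggers. For an absolute constant $C$,*
$$\sqrt B\,e_B\le C\big(\|Y\|+\Lambda\sqrt{\log(M+1)}\,\log B\big).$$

## 3 Exercise regions with no parametric form

### 3.1 Markov chains

Let $X$ be a Markov chain with a fixed initial state. It moves among $M$ states until it is absorbed in an extra state $\partial$, which happens almost surely. Let $Z_t=h(X_t)$, with $h\ge0$ and $h(\partial)=0$. A finite maturity is covered by including the date in the state. Discounting of a perpetual option is covered by random absorption. The rules are the hitting times of all $2^M$ sets of states, so $V^*=V_0$.

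**Theorem 3** *Suppose that each state is visited with probability at least $p>0$. For an absolute constant $C$,*
$$0\le\mathbb E\hat V_B-V_0\le C\|Y\|\sqrt{\frac{\log(M+1)}{pB}}\,\log B.$$
*The same upper bound holds for $e_B$ with $\|Y\|$ replaced by $\|Y\|+\|D\|$, where $D=\sum_t\big|\mathbb E[Z_{t+1}-Z_t\mid X_t]\big|$.*

For instance, let there be $m$ equally likely states at each of $T$ dates. The rule has $mT$ binary parameters, but the bound on the high bias is of order $\sqrt{m\log(mT)/B}\,\log B$, whatever the transition probabilities are.

### 3.2 Options on $n$ assets

**Assumption 2** *There are $n\ge2$ assets with prices $S^l_t=S^l_0e^{v_l\cdot X_t}$. Here $X_t=W_t+\mu t$, $W$ is a standard Brownian motion in $\mathbb R^n$, the vectors $v_l$ are linearly independent, and $v_l\cdot\mu=r-\delta_l-|v_l|^2/2$. The payoff is $Z_t=e^{-rt}h(S_t)$, with $h\ge0$ Lipschitz. One of the following holds.*

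*(a) $T<\infty$, and $[0,T)$ is divided into $k$ equal periods $[t_{j-1},t_j)$.*

*(b) $T=\infty$, $k=1$, $Z_\infty=0$, $r>0$, and $\delta_l>|v_l|^2/2$ for every $l$.*

García's numerical values for the dividend yield and the volatility, 0.10 and 0.20, satisfy the last inequality.

A rule specifies a closed set $\mathcal E_j\subset\mathbb R^n$ for each period. It exercises as soon as $X_t$ lies in the current set, and at $T$ otherwise. Monitoring is continuous. From now on, constants may depend on $n$, $T$, $h$ and the market parameters, but not on $B$, $k$ or the resolution $\varepsilon\in(0,1]$. Write $L=\log(B/\varepsilon)$.

**Theorem 4** *Let Assumption 2 hold, with $\varepsilon^2\le T/k$. Let each $\mathcal E_j$ range over all unions of closed cubes from the grid of side $\varepsilon$. Then*
$$e_B\le CL^{n+2}\sqrt{\frac{k\,\varepsilon^{2-n}}B}.$$
*If $T<\infty$ and $h$ is not constant, then for some $c>0$,*
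$$e_B\ge cL^{-2}\min\Big\{1,\sqrt{\frac{k\,\varepsilon^{2-n}}B}\Big\}-\frac{\|Y\|}{\sqrt B}.$$

On a bounded part of the state space these rules have about $k\varepsilon^{-n}$ binary parameters. The saving of $\varepsilon^2$ arises because a path visits about $\varepsilon^{-2}$ cubes. A sparse collection of cubes therefore already acts as a solid obstacle, an effect familiar from potential theory (Rauch and Taylor (1975)).

### 3.3 Options on two assets

For $n=2$ the resolution appears only inside the logarithm, and the grid itself can be removed.

**Theorem 5** *Let Assumption 2 hold, with $n=2$ and $k\le B$. Let each $\mathcal E_j$ range over all closed sets whose connected components each have diameter at least $\varepsilon$. Then*
$$e_B\le CL^4\sqrt{k/B}.$$

The number of components and the roughness of their boundaries are unrestricted. Some restriction is nevertheless needed. Planar Brownian motion does not hit given points, so a set with one point on each simulated path can stop every path at a rational time chosen with hindsight.

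**Corollary 1** *Let $n=2$ and let Assumption 2(b) hold. Use the family of Theorem 4 or of Theorem 5, with $\varepsilon=1/B$. Then*
$$\mathbb E|\hat V_B-V_0|\le C\frac{\log^4B}{\sqrt B},\qquad 0\le V_0-\mathbb E\hat v_B\le C\frac{\log^4B}{\sqrt B}.$$
*Suppose also that $h=(g-K)^+$ or $h=(K-g)^+$, where $K\ge0$ and $g$ is Lipschitz and positively homogeneous of degree one. Then the family of Theorem 5 contains an optimal rule, so that $\mathbb E\hat v_B\le V_0\le\mathbb E\hat V_B$ for this family.*

## 4 Conclusion

For rules built from deletable triggers, the uniform Monte Carlo error is governed by the total effect of deleting the triggers one at a time. Parameters whose decisions are quickly overridden add little to this total. In the continuously monitored log-normal model this saves two dimensions, and with two assets an arbitrary region at resolution $1/B$ costs only logarithms more than a single threshold. The best powers of the logarithms, and efficient methods for searching these large families, remain open.

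## Appendix

**Proof of Theorem 1.**

Fix the sample. Let $f_A\in\mathbb R^B$ be the vector of payoffs under $A$, and put $d_{A,a}=f_A-f_{A\setminus a}$. With $|\cdot|$ the Euclidean norm, let
$$s^*=\sup_A\sum_{a\in A}|d_{A,a}|=\sqrt B\sup_As_B(A).$$
If $d_{A,a}(i)\ne0$, then $a$ is the unique earliest trigger of $A$ on path $i$. For given $A$ and $i$, this happens for at most one $a$.

Let $\xi_1,\dots,\xi_B$ be independent uniform signs, and put $\mathcal R=\mathbb E_\xi\sup_A\langle\xi,f_A\rangle$. The symmetrization inequalities (van der Vaart and Wellner (1996), Section 2.3) give
$$\frac{\mathbb E\mathcal R}{2B}-\frac{\|Y\|}{\sqrt B}\le e_B\le\frac{4\,\mathbb E\mathcal R}B+\frac{\|Y\|}{\sqrt B}.$$
For the left side, center the payoffs, using $|V(A)|\le\|Y\|$. For the right side, subtract the payoff of the empty rule and treat the two signs separately. It remains to prove
$$s^*/12\le\mathcal R\le26(1+\log_2J)\sqrt{\log(M+1)}\;s^*.\tag{3}$$

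*Lower bound.* Fix $A$. Let $F$ contain each element of $A$ independently with probability $1/2$. If $d_{A,a}(i)\neq0$, let $b(i)$ be an earliest trigger of $A\setminus a$ on path $i$. Call such a path *active* if $a\in F$ and $b(i)\notin F$, the second condition being void when $A=\{a\}$. This has probability at least $1/4$. Put
$$\Sigma_a=\sum_{i\text{ active}}\xi_i\,d_{A,a}(i),\qquad A^\circ=(A\setminus F)\cup\{a\in F:\Sigma_a>0\}\in\mathcal A.$$
On an active path with earliest trigger $a$,
$$f_{A^\circ}(i)=f_{A\setminus a}(i)+d_{A,a}(i)1\{\Sigma_a>0\}.$$
On any other path, $f_{A^\circ}(i)$ is independent of $\xi_i$ given $F$. Hence
$$\mathcal R\ge\mathbb E\langle\xi,f_{A^\circ}\rangle=\tfrac12\sum_a\mathbb E|\Sigma_a|.$$
Apply Jensen's inequality in $F$, and then the inequality $\mathbb E|\langle\xi,x\rangle|\ge|x|/\sqrt2$ of Szarek (1976). This gives $\mathbb E|\Sigma_a|\ge|d_{A,a}|/(4\sqrt2)$, and the left side of (3) follows.

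*Halving a rule.* I claim that every rule $A$ of size $m\ge1$ has a subset $A^\dagger$ of size $\lfloor m/2\rfloor$ with
$$|f_A-f_{A^\dagger}|\le13s^*/\sqrt m.\tag{4}$$
Delete triggers one at a time. When $j$ remain, choose uniformly among the $\lceil j/2\rceil$ whose deletion changes the payoff vector least. By heredity, the change $d_j$ satisfies $|d_j|\le2s^*/j$.

Given the past, the payoff on path $i$ changes at this step with probability at most $2/j$. These bounds add up to at most 2 over $\lfloor m/2\rfloor<j\le m$. Let $N_j(i)$ count the changes on path $i$ at later steps. Conditionally on all steps up to and including the present one, $\mathbb EN_j\le2$ and $\mathbb EN_j(N_j-1)\le4$. Therefore $\mathbb E(1+N_j)^2\le11$.

At the steps where $d_j(i)\neq0$, the integers $N_j(i)$ are distinct. By the Cauchy–Schwarz inequality,
$$\Big(\sum_jd_j(i)\Big)^2\le\frac{\pi^2}6\sum_j(1+N_j(i))^2d_j(i)^2.$$
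Summing over $i$ and taking expectations,
$$\mathbb E|f_A-f_{A^\dagger}|^2\le\frac{11\pi^2}6\sum_j\frac{4s^{*2}}{j^2}\le\frac{88\pi^2}{6}\,\frac{s^{*2}}m\le\frac{169\,s^{*2}}m.$$
Some outcome therefore satisfies (4).

*Upper bound.* Identify triggers that coincide on the sample. Every rule has a subset with the same payoff vector, no repeated triggers, and at most $J$ elements, obtained by keeping one earliest trigger for each path. We may thus assume that there are at most $M$ triggers and that all rules have size at most $J$.

Fix one choice of $A^\dagger$ for each nonempty rule. Iterating $A\mapsto A^\dagger$ leads to $\emptyset$, and passes through at most one rule with size in each range $[2^q,2^{q+1})$, $0\le q\le\log_2J$. The rules in this range give at most $(M+1)^{2^{q+1}}$ vectors $f_A-f_{A^\dagger}$, even after the zero vector is added. Each has norm at most $13s^*2^{-q/2}$.

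For $N$ vectors of norm at most $u$, one has $\mathbb E\max\langle\xi,x\rangle\le u\sqrt{2\log N}$. Each range therefore contributes at most $26s^*\sqrt{\log(M+1)}$ to $\mathcal R$. Adding the ranges proves (3). □

**Proof of Theorem 2.**

The proof uses two lemmas, which are needed again below. The first step of Lemma 1 is related to the decomposition of submodular functions in Gupta, Hardt, Roth, and Ullman (2013).

**Lemma 1** *Let $\mathcal D$ be finite, and define $\Phi$ and $\Lambda$ by (2) from any integrable nondecreasing process $H$. For $u>0$ and $A\subset\mathcal D$ there are sets $A'\subset A\subset A''$ such that $A''$ is determined by $A'$ and $u$, and*
$$|A'|\le3\Lambda^2/u^2,\qquad \Phi(A')-\Phi(A'')\le u^2.$$

*Proof.* If $\Lambda=0$, take $A'=\emptyset$ and $A''=\mathcal D$. Otherwise put $s=u^2/(3\Lambda)$. Let $A'$ minimize $\Phi(\cdot)+s^2|\cdot|$ over subsets of $A$. Deleting any element of $A'$ raises $\Phi$ by at least $s^2$, so $|A'|\le\Lambda/s$. By minimality, $A$ is contained in
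$$A''=\{a\in\mathcal D:\Phi(A')-\Phi(A'\cup a)\le s^2\}.$$

Any set of $j$ triggers has an element whose deletion raises $\Phi$ by at most $\Lambda^2/j^2$. Put $m=\lfloor\Lambda/s\rfloor$. Repeated deletion gives $F\subset A''$ with $|F|\le m$ and
$$\Phi(F)-\Phi(A'')\le\sum_{j>m}\Lambda^2/j^2\le2\Lambda^2/(m+1)\le2\Lambda s.$$
The difference $\Phi(G)-\Phi(G\cup a)=\mathbb E(H_{\tau_G}-H_{\tau_a})^+$ decreases as $G$ grows. Hence
$$\Phi(A')\le\Phi(A'\cup F)+ms^2\le\Phi(F)+\Lambda s.$$
Together these give $\Phi(A')-\Phi(A'')\le3\Lambda s=u^2$. □

**Lemma 2** *Let $H$ be a clock, let $y_0\ge\|Y\|$ be positive, and consider any family of stopping times. Suppose that for each $u\in[y_0/\sqrt B,y_0]$ there are at most $\exp(\Gamma/u^2)$ pairs of stopping times $\sigma\le\sigma'$ with $\mathbb E[H_{\sigma'}-H_\sigma]\le u^2$, such that each member of the family lies between the two times of some pair. Then $\sqrt B\,e_B\le C(y_0+\sqrt\Gamma\log B)$.*

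*Proof.* A pair brackets the payoff between the infimum and the supremum of $Z$ on $[\sigma,\sigma']$. This bracket has $L^2$ width at most $2u$. Put $u_j=2^{-j}y_0$ for $0\le j\le q=\lfloor\log_2\sqrt B\rfloor$. For each stopping time, choose one bracket at each level and intersect them. The endpoints of these intersections form a class $\mathcal G$ of at most $2\exp(2\Gamma/u_q^2)$ functions, all bounded by $Y$.

The uniform error of the family exceeds that of $\mathcal G$ by at most $2u_q\le4y_0/\sqrt B$. The bracketing inequality (van der Vaart and Wellner (1996), Theorem 2.14.2) bounds $\sqrt B$ times the uniform error of $\mathcal G$ by
$$C\int_0^{y_0}\sqrt{1+\log N(u)}\,du,$$
where $N(u)$ is the number of brackets of width $u$ needed to cover $\mathcal G$. Here $N(2u_j)\le\exp(\Gamma/u_j^2)$, and $N(u)\le|\mathcal G|$ for all $u$. The integral is thus at most $C(y_0+(q+1)\sqrt\Gamma)$. □

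Lemma 1 provides at most $(M+1)^{3\Lambda^2/u^2}$ pairs $(\tau_{A''},\tau_{A'})$. Theorem 2 follows from Lemma 2 with $\Gamma=3\Lambda^2\log(M+1)$. □

**Proof of Theorem 3.**

The triggers are the first visits $\tau_x$ to single states. Consider any process $H_t=\sum_{s<t}c(X_s)$ with $c\ge0$ and $c(\partial)=0$. For $x\in A$, the Markov property gives $\Phi(A\setminus x)-\Phi(A)=\omega_xw_x$, where
$$\omega_x=\mathbb P(\tau_A=\tau_x<\infty),\qquad w_x=\mathbb E_xH_{\tau_{A\setminus x}}.$$
Clearly $\sum_x\omega_x\le1$. The half-open time intervals from $\tau_x$ to the next visit to $A\setminus x$ are disjoint for different $x\in A$. Hence $\sum_x\mathbb P(\tau_x<\infty)w_x\le\mathbb EH_\infty$. By the Cauchy–Schwarz inequality,
$$\Lambda^2\le\mathbb EH_\infty/p.\tag{5}$$

Let $U$ be the value function, and write the Doob decomposition as $U(X_t)=V_0+N_t-G_t$. The increasing process $G$ grows only from states where $U=h$, and $\mathbb E[G_\infty-G_t\mid\mathcal F_t]=U(X_t)$. Therefore
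$$\mathbb EG_\infty^2\le2\,\mathbb E\sum_t(G_{t+1}-G_t)U(X_t)\le2\,\mathbb E[YG_\infty].$$
These moments are finite because the absorption time has geometric tails. Since $N_\infty=G_\infty-\mathbb EG_\infty$, it follows that $\|N_\infty\|\le2\|Y\|$.

Now $Z_t\le V_0+N_t$, so the high bias is at most the uniform error for the martingale $N$. By Doob's inequality, $\|\sup_t|N_t|\|\le4\|Y\|$, and $c(x)=4\operatorname{Var}_xU(X_1)$ defines a clock for $N$ with $\mathbb EH_\infty\le16\|Y\|^2$. Theorem 2 and (5) give the first claim.

For the second, put $b(x)=\mathbb E_xh(X_1)-h(x)$ and
$$c(x)=8\operatorname{Var}_xh(X_1)+4|b(x)|\,\mathbb E_xD.$$
This defines a clock for $Z$: apply Doob's inequality to the martingale part and expand the square of the drift part. Moreover $\mathbb EH_\infty\le8(\|Y\|+\|D\|)^2+4\|D\|^2$. Apply Theorem 2 and (5) again. □

**Proof of Theorem 4.**

*A clock.* Put $\tilde S_t=e^{-rt}(1,S_t)$ and $O=\sup_{\sigma\le t\le\sigma'}|\tilde S_t-\tilde S_\sigma|$. Since $h$ is Lipschitz, for $t\in[\sigma,\sigma']$,
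$$|Z_t-Z_\sigma|\le CO+C|\tilde S_\sigma|\min(1,\sigma'-\sigma).$$
Also $|\tilde S_\sigma|^2\min(1,\sigma'-\sigma)\le2O^2+2\int_\sigma^{\sigma'}|\tilde S_t|^2dt$.

The coordinates satisfy $d\tilde S^l=\tilde S^l(-\delta_l\,dt+v_l\cdot dW)$, with $\delta_0=r$ and $v_0=0$. Hence $\mathbb EO^2\le C\,\mathbb E\int_\sigma^{\sigma'}|\tilde S_t|^2dt$. For the martingale part this is Doob's inequality. For the drift, use the Cauchy–Schwarz inequality in case (a). In case (b), expand the square and use $\mathbb E[\int_t^\infty\tilde S^l_s\,ds\mid\mathcal F_t]=\tilde S_t^l/\delta_l$. Thus
$$H_t=C\int_0^te^{-2r's}(1+|S_s|^2)\,ds$$
is a clock. Here $r'=r$ in case (b), and $r'$ is a large positive constant in case (a).

Under a measure $\bar{\mathbb P}$, let $X$ be a standard Brownian motion, and let $\chi$ be an independent exponential time of rate $\lambda=2r'+|\mu|^2/2$. By Girsanov's theorem, for every stopping time $\tau$,
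$$\mathbb EH_\tau=\bar{\mathbb E}\int_0^{\tau\wedge\chi}\rho(X_t)\,dt,\qquad \rho(y)=Ce^{\mu\cdot y}\Big(1+\sum_l(S_0^l)^2e^{2v_l\cdot y}\Big).$$
Put $\alpha=\max\{|\mu|,\max_l|\mu+2v_l|\}$. Since $|\mu+2v_l|^2=|\mu|^2+4(r-\delta_l+|v_l|^2/2)$, we have $\alpha<\sqrt{2\lambda}$ in both cases. Fix $\gamma\in(\alpha,\sqrt{2\lambda})$. Gaussian tail bounds give
$$\rho(y)\le Ce^{\alpha|y|},\qquad \bar{\mathbb E}\exp\big(\gamma\sup_{t\le\chi}|X_t|\big)<\infty.\tag{6}$$
In particular $\mathbb EH_T<\infty$ and $\|Y\|<\infty$.

*Truncation.* Put $R=(\gamma-\alpha)^{-1}\log B$. Let $\zeta$ be the first time that $|X_t|\ge R$, capped at $T$. By (6),
$$\mathbb E[H_T-H_\zeta]\le Ce^{(\alpha-\gamma)R}=C/B.\tag{7}$$
Define $\bar H$ by $d\bar H_t=1\{|X_t|\le R\}\,dH_t$, and put $\bar\rho(y)=\rho(y)1\{|y|\le R\}$.

The triggers are the pairs $a=(Q,j)$, where $Q$ is a grid cube meeting the ball of radius $R$. Such a trigger fires at the first visit to $Q$ in period $j$, and at $T$ if there is none. There are $M\le(B/\varepsilon)^C$ triggers.

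**Lemma 3** *For these triggers and the process $\bar H$, $\ \Lambda\le CL^{n+1/2}\sqrt{k\varepsilon^{2-n}}$.*

*Proof.* Put $\Delta=T/k$ and $\ell=\lceil C_0L\rceil$, where $C_0$ is chosen at the end. The letter $\eta$ stands for any quantity bounded by $(B/\varepsilon)^C2^{-\ell/2}$, with $C$ independent of $C_0$.

Fix a rule $A$, with regions $\mathcal E_j$, and fix $a=(Q,j)\in A$. Let $P_t$ be the semigroup of Brownian motion killed at rate $\lambda$ and on hitting $\mathcal E_j$. Let $P_t^-$ be the same semigroup with the cube $Q$ left out. Both have symmetric kernels. Let $\psi$ be the subprobability law of $X_{t_{j-1}}$ under $\bar{\mathbb P}$ on the event $\{\tau_A\wedge\chi\ge t_{j-1}\}$. Let $w_j(y)$ be the mean of $\int_{t_j}^{\tau_A\wedge\chi}\bar\rho(X_t)\,dt$ for a path that has survived to time $t_j$ and is at $y$, with $w_k=0$. Then
$$q_a:=\Phi(A\setminus a)-\Phi(A)=\int_0^\Delta\langle(P_t^--P_t)\psi,\bar\rho\rangle\,dt+F(\Delta),$$
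where $F(t)=\langle(P_t^--P_t)\psi,w_j\rangle\ge0$.

*Step 1: averaging the last term over time.* Let $j<k$. The $L^2(\mathbb R^n)$ norm of $w_j$ is at most that of $\bar\rho/\lambda$. The norms of $P_{\Delta/4}\psi$ and $P^-_{\Delta/4}\psi$ are at most $C\Delta^{-n/4}$. By the spectral theorem, $F$ extends analytically to $\operatorname{Re}t>\Delta/4$, and is bounded there by $(B/\varepsilon)^C$. Its Taylor polynomial $\Pi$ of degree $\ell$ at $3\Delta/4$ is therefore within $\eta$ of $F$ on $I=[\Delta/2,\Delta]$.

Markov's inequality for the derivative of a polynomial implies $\max_I|\Pi|\le C\ell^2|I|^{-1}\int_I|\Pi|$. Hence $F(\Delta)\le C\ell^2\Delta^{-1}\int_0^\Delta F+\eta$. For every $j\le k$ it follows that
$$q_a\le\int_0^\Delta\langle(P_t^--P_t)\psi,\rho_j\rangle\,dt+\eta,\qquad \rho_j=\bar\rho+C\ell^2w_j/\Delta.$$

*Step 2: reversing time.* Let $\theta_j$ be the hitting time of $\mathcal E_j$, and define
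$$\varphi(z)=\int_0^\Delta P_t^-\psi(z)\,dt,\qquad \nu_j(dz)=\int\rho_j(y)\,\bar{\mathbb P}_y(\theta_j<\Delta\wedge\chi,\ X_{\theta_j}\in dz)\,dy.$$
By symmetry of the kernels and the strong Markov property,
$$\int_0^\Delta(P_t^--P_t)\psi(y)\,dt\le\bar{\mathbb E}_y[\varphi(X_{\theta_j});\ \theta_j<\Delta\wedge\chi].$$
The function $\varphi$ vanishes on the other cubes of $\mathcal E_j$. Therefore
$$q_a\le\nu_j(Q)\sup_Q\varphi+\eta.\tag{8}$$

*Step 3: bounding $\varphi$.* Set aside the triggers with $j=1$ and $Q$ within distance $\ell\varepsilon$ of the origin. There are at most $C\ell^n$ of them, and each has $q_a\le\mathbb EH_T\le C$. For the others, calendar times $t<\varepsilon^2$ contribute at most $\eta$ to $\sup_Q\varphi$.

Let $g$ be the density of a Brownian increment over time $\varepsilon^2$. For $t\ge\varepsilon^2$ in period $j$, ignoring the exercise regions during $[t-\varepsilon^2,t]$ gives
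$$P^-_{t-t_{j-1}}\psi(z)\le\bar{\mathbb E}\big[g(z-X_{t-\varepsilon^2});\ \tau_{A\setminus a}\ge t-\varepsilon^2,\ \chi>t\big].$$
For $z\in Q$ and any $x$,
$$g(z-x)\le C(\ell/\varepsilon)^n\int_Qg(z'-x)\,dz'+\eta.$$
Indeed, the left side is at most $\eta$ if $|z-x|>\ell\varepsilon$. Otherwise $g(z'-x)\ge e^{-3/2}g(z-x)$ whenever $|z'-z|\le\varepsilon/\ell$. Consequently, for $z\in Q$,
$$P^-_{t-t_{j-1}}\psi(z)\le C(\ell/\varepsilon)^n\,\bar{\mathbb P}(X_t\in Q,\ \tau_{A\setminus a}\ge t-\varepsilon^2,\ \chi>t)+\eta e^{-\lambda t}.$$

On the last event, $\tau_a\le t$ and $\tau_a\le\tau_A+\varepsilon^2$. From any starting point, the expected time spent in $Q$ before $\chi$ is at most $C\varepsilon^2\log(e/\varepsilon)\le C\varepsilon^2\ell$. Integrating over $t$ and using the strong Markov property at $\tau_a$ gives
$$\sup_Q\varphi\le C\ell^{n+1}\varepsilon^{2-n}\omega_a+\eta,\qquad \omega_a=\bar{\mathbb P}(\tau_a\le\tau_A+\varepsilon^2,\ \tau_a<T\wedge\chi).\tag{9}$$

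*Step 4: summing over triggers.* Let $z_a$ be the center of the cube of $a$. The interval $[\tau_A,\tau_A+\varepsilon^2]$ meets at most two periods. The largest displacement of $X$ during this interval, divided by $\varepsilon$, has Gaussian tails and is independent of the past. Hence, by (6),
$$\sum_{a\in A}\omega_ae^{\gamma|z_a|}\le C\,\bar{\mathbb E}[e^{\gamma|X_{\tau_A}|};\ \tau_A<\chi]\le C.\tag{10}$$

Next, (6) also gives
$$I_0:=\int\bar\rho(y)\,\bar{\mathbb E}_y\Big[\sup_{t\le\chi}e^{-\gamma|X_t|}\Big]dy\le C\int e^{(\alpha-\gamma)|y|}\,dy\le C.$$
Put $f_j(y)=\bar{\mathbb E}_y[e^{-\gamma|X_{\theta_j}|};\ \theta_j<\Delta\wedge\chi]$. Then $\langle\bar\rho,f_j\rangle\le I_0$ for each $j$.

When $k\ge2$, we also have $\sum_j\langle w_j,f_j\rangle\le TI_0$. To see this, start a Brownian motion, killed at rate $\lambda$, at a point $y$ and calendar time $t$, and run calendar time backward. By symmetry of the kernels, $\langle w_j,f_j\rangle$ integrates the weight $e^{-\gamma|X|}$ at its first contact with the rule, on the event that this contact occurs in period $j$, against $\bar\rho(y)\,dy\,dt$ over $t>t_j$. For fixed $(t,y)$ these events are disjoint in $j$, which proves the bound.

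Since $T/\Delta=k$ and each point lies in at most $2^n$ cubes,
$$\sum_{a=(Q,j)\in A}\nu_j(Q)e^{-\gamma|z_a|}\le C\sum_j\langle\rho_j,f_j\rangle\le C\ell^2k.\tag{11}$$

Combine (8)–(11) by the Cauchy–Schwarz inequality. Since $e^{\gamma|z_a|}\le B^C$, the error terms $\nu_j(Q)\eta$ are again of size $\eta$. This gives
$$\sum_{a\in A}\sqrt{q_a}\le C\ell^{(n+3)/2}\sqrt{k\varepsilon^{2-n}}+C\ell^n+M\sqrt\eta.$$
Choose $C_0$ so that the last term is at most 1. The lemma follows because $(n+3)/2\le n+1/2$ for $n\ge2$. □

*Upper bound.* Let $\tau$ be the stopping time of a rule in the theorem. Let $A$ consist of its triggers whose cubes meet the ball. Then $\tau_A\wedge\zeta\le\tau\le\tau_A$. Apply Lemma 1 to $\bar H$, with $u^2/2$ in place of $u^2$. The pair $(\tau_{A''}\wedge\zeta,\tau_{A'})$ encloses $\tau$. By (7), its mean increment of $H$ is at most $u^2/2+C/B$. This is at most $u^2$ for $u\ge y_0/\sqrt B$ when $y_0\ge1$ is a large constant. Lemma 2 with $\Gamma=6\Lambda^2\log(M+1)$, together with Lemma 3, gives the bound.

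*Lower bound.* Return to the measure $\mathbb P$, and use the triggers $(Q,j)$ for which $Q$ meets $[2,3]^n$. These cubes lie in $[1,4]^n$. The function $h$ is continuous and not constant, and $X$ has positive transition densities. Hence there is $c_0>0$ such that
$$\mathbb P(|Z_T-Z_t|\ge c_0\mid X_t=z)\ge c_0\qquad(t\le T/2,\ z\in[1,4]^n).$$
On one path, let $N$ count the triggers that fire before $T$. Let $N'$ count those with $\tau_a\le T/2$ and $|Z_T-Z_{\tau_a}|\ge c_0$. Three estimates are needed.

1. $\mathbb EN'\ge c\varepsilon^{-2}/L$. The expected time in $[2,3]^n$ before $T/2$ is a positive constant, and the expected time in a cube after its first visit is at most $C\varepsilon^2L$.
2. $\mathbb EN^2\le C\varepsilon^{-4}$. Cut the periods into at most $2T/\varepsilon^2$ intervals of length at most $\varepsilon^2$. The number of cubes visited in each has a bounded second moment.
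3. $\bar p:=\max_a\mathbb P(\tau_a<T)\le C\varepsilon^{n-2}/k$. The expected time in $Q$ during $[t_{j-1},t_j+\varepsilon^2]$ is at most $C\varepsilon^n/k$. It is at least $c\varepsilon^2$ given that the trigger fires.

Form a rule $A$ by including each trigger independently with probability $\kappa=c_1\varepsilon^2/L$. Call $(a,i)$ *good* if $a$ is counted by $N'$ on path $i$ and is the only member of $A$ that fires before $T$ on that path. For small $c_1$, the expected number of good pairs per path is
$$\mathbb E[N'\kappa(1-\kappa)^{N-1}]\ge\kappa(\mathbb EN'-\kappa\,\mathbb EN^2)\ge cL^{-2}.$$
Let $m_a$ be the number of paths on which $a$ fires before $T$. Then $|d_{A,a}|\ge c_0\sum_{i:(a,i)\text{ good}}m_a^{-1/2}$. Given $A$ and path $i$, the mean of $m_a$ is at most $1+B\bar p$. Jensen's inequality now gives
$$\Lambda_B/\sqrt B\ge cL^{-2}(1+B\bar p)^{-1/2}.$$
The lower bound follows from Theorem 1. □

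**Proof of Theorem 5.**

Put $s=(\varepsilon/B)^q$, where the constant $q$ is large enough that $s\le\varepsilon/3$ and $s\le\Delta/2$. Use the construction of the previous proof on the grid of side $s^2$.

For a rule with regions $\mathcal E_j$ and stopping time $\tau$, let $A$ consist of the triggers $(Q,j)$ for which $Q$ meets $\mathcal E_j$. Take $A'\subset A\subset A''$ as before. Then $\tau_{A''}\wedge\zeta\le\tau$. For $u\ge1/\sqrt B$, Lemmas 1 and 3 give $|A'|\le Cq^5(B/\varepsilon)^3$. It remains to bound $\tau$ from above by a stopping time that depends only on $A'$. This is done with the classical loop argument for planar harmonic measure.

Write $\tau'=\tau_{A'}$. Let $G$ be the event that $\tau'<T$, that $\tau'+s$ lies in the same period as $\tau'$, and that the path on $[\tau',\tau'+s]$ contains a loop separating the two boundary circles of the annulus
$$2s^2<|z-X_{\tau'}|<s.$$
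The current region has a point inside the inner circle. The component of that point has diameter greater than $2s$, so it also has a point outside the outer circle. It must therefore meet the loop. Thus $\tau\le\tau^+$, where the stopping time $\tau^+$ equals $\tau'+s$ on $G$ and $T$ otherwise.

When $\tau'<T$, the event $G$ can fail in three ways.

1. The path stays within distance $s$ of $X_{\tau'}$ for a time $s$. This has probability at most $Cs$, since the mean exit time is at most $Cs^2$.
2. The path reaches distance $s$ without making a loop. In each dyadic annulus that it crosses, it makes one with conditional probability bounded below. This case has probability at most $Cs^c$.
3. $T<\infty$, and some $(Q,j)\in A'$ fires during $[t_j-s,t_j)$. The density of $X_{t_j-s}$ is at most $C/\Delta$. The set of starting points from which the subsequent increments lead into $Q$ within time $s$ has expected area at most $Cs$. This case has probability at most $C|A'|s/\Delta$.

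The process $\bar H$ grows at a rate of at most $B^Ce^{-2r't}$, and $1/\Delta\le B/T$. For large $q$, therefore,
$$\mathbb E[\bar H_{\tau^+}-\bar H_{\tau'}]\le B^C\big(s+\mathbb P(\tau'<T,\ G^c)\big)\le1/B.$$
The pair $(\tau_{A''}\wedge\zeta,\tau^+)$ is determined by $A'$, and its mean increment of $H$ is at most $u^2/2+C/B$. Lemmas 2 and 3 complete the proof, since $\log(B/s^2)\le CL$. □

**Proof of Corollary 1.**

The value function $U$ is Lipschitz, because $h$ is Lipschitz and each $e^{-rt}S^l_t$ is a supermartingale. The process $Z$ is continuous on $[0,\infty]$ and has an integrable supremum. Hence the hitting time $\tau^*$ of $\mathcal E^*=\{U=h\}$ is optimal, and $e^{-rt}U(S_t)$ stopped at $\tau^*$ is a uniformly integrable martingale (Karatzas and Shreve (1998), Appendix D).

View $\mathcal E^*$ in the coordinates $X$, and let $\tau\le\tau^*$ be the hitting time of the union of the grid squares that meet it. This rule belongs to both families. On $\{\tau<\infty\}$ we have $U(S_\tau)-h(S_\tau)\le C\varepsilon|S_\tau|$. Therefore
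$$V_0=\mathbb E[e^{-r\tau}U(S_\tau);\ \tau<\infty]\le\mathbb EZ_\tau+C\varepsilon,$$
so $0\le V_0-V^*\le C/B$. Since $\mathbb E|\hat V_B-V^*|\le e_B$, the two bounds follow from (1) and Theorems 4 and 5.

For the last claim, we may assume that $h$ is not identically zero. Then $U>0$ everywhere, so $h>0$ on $\mathcal E^*$. Let $\beta\ge1$ for a call and $0<\beta\le1$ for a put. In both cases $h(\beta S)\le\beta h(S)+|\beta-1|K$, with equality when $h(S)>0$. For $S\in\mathcal E^*$ this gives
$$U(\beta S)\le\beta U(S)+|\beta-1|K=h(\beta S).$$
In the coordinates $X$, the closed set $\mathcal E^*$ is thus a union of half-lines. All its components are unbounded, so it belongs to the family of Theorem 5. □
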